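\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\slc}[1]{\widehat{\mathbf{#1}}}
\newcommand{\tX}{\ten{X}}
\newcommand{\tY}{\ten{Y}}
\newcommand{\tZ}{\ten{Z}}
\newcommand{\tE}{\ten{E}}
\newcommand{\tT}{\ten{T}}
\newcommand{\tW}{\ten{W}}
\newcommand{\M}{\mat{M}}
\newcommand{\I}{\mat{I}}
\newcommand{\e}{\mat{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\mm}{\star_{\M}}
\newcommand{\T}{\mathsf{T}}
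\newcommand{\CT}{\mathsf{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\AM}{\mathfrak{A}}
\newcommand{\UM}{\mathfrak{U}}
\newcommand{\BB}{\mathfrak{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}

\title{Eckart-Young Theorems for Tubal Tensors in Arbitrary Norms: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truncating the tubal SVD of a real tensor is optimal in the Frobenius norm, for all sizes and multiranks, exactly when the transform defining the tubal product has orthogonal rows.
We extend this characterization to arbitrary measures of error.
For any lower semicontinuous loss, any fixed size and any single valid multirank, we give a necessary and sufficient condition for truncation to be optimal.
For any norm defined on all sizes and unchanged by zero padding, we classify the optimal transforms: either there is none, or they are the row scalings and permutations of a family of block unitary matrices in one fixed basis.
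For such norms we also prove that near optimality at all t-ranks forces near unitary invariance, with a bound independent of the dimensions.
Finally, in a real-analytic norm, truncation is optimal either for every tensor or for almost none.
The results settle the question for the operator norm of a tubal tensor and, for tubes of length at least three, for the tensor spectral and nuclear norms.
\end{abstract}
\maketitle

\section{Introduction}

By the theorems of Eckart and Young~\cite{EY} and Mirsky~\cite{Mirsky}, the truncated singular value decomposition (SVD) of a matrix $\mat{X}$ solves
\[
\min_{\rank(\mat{Y})\le r} N(\mat{X}-\mat{Y})
\]
for every unitarily invariant norm $N$.
One factorization therefore serves the Frobenius, spectral and nuclear norms at once.
This paper asks how much of that freedom in the choice of norm survives for tubal tensors.

Most tensor formats have no exact counterpart of these theorems, and their best approximation problems are often intractable~\cite{KoldaBader,HillarLim}.
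The tubal framework~\cite{KilmerMartin,Kernfeld,KilmerPNAS,AvronMor} is an exception.
It regards a third order tensor as a matrix whose entries are vectors of length $n$, called tubes, and multiplies tubes by a rule $\mm$ that depends on an invertible matrix $\M$.
Each such product has its own SVD, the tSVDM.

Truncations of the tSVDM are optimal in the Frobenius norm when $\M$ is the discrete Fourier transform~\cite{KilmerMartin}, and more generally a nonzero multiple of a unitary matrix~\cite{KilmerPNAS}.
Mor~\cite{Mor} proved that, for real tensors, optimality in this norm for all sizes and multiranks is equivalent to $\M=\mat{D}\mat{Q}$ with $\mat{D}$ diagonal and $\mat{Q}$ unitary.
Hoyos and Kileel~\cite{HoyosKileel} extended the characterization to matrices over finite-dimensional $*$-algebras, with the error measured in the Frobenius norm induced by an inner product on the algebra.
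Both characterizations concern Euclidean norms.
For other losses, sufficient conditions come from applying Mirsky's theorem to each slice; see~\cite{MatharMeyer,NoferiniPoloni} for matrices and~\cite{KimChoiWei} for unitarily invariant norms under the t-product.
We know of no necessary and sufficient condition for general norms, even when $n=1$.
We therefore ask:
\begin{flushright}
\emph{Given a measure of error, for which tubal products is truncation optimal?}
\end{flushright}

\subsection{Contributions}
We work with real tensors and with the transforms under which they are closed, as in~\cite{Mor}.
Theorem~\ref{thm:main} answers the question for every lower semicontinuous loss, one size and one multirank at a time.
Optimality turns out to be equivalent to monotonicity of the loss in an explicit order on singular values.
For $n=1$ this is a converse to Mirsky's theorem.

For a norm defined on all sizes and unchanged by zero padding, optimality at one positive multirank is equivalent to invariance under $\mm$-unitary tensors (Theorem~\ref{thm:invariance}).
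Theorem~\ref{thm:classification} then describes the set of all optimal transforms of such a norm.
If it is not empty, it consists of the transforms
\[
\M=\boldsymbol{\Pi}\,\mat{D}\,\diag(\mat{Q}_1,\dots,\mat{Q}_b,\mat{F},\dots,\mat{F})\,\mat{S},
\]
where $\boldsymbol{\Pi}$ is a permutation, the unitary blocks $\mat{Q}_i$ are free, and $\mat{F}$ and $\mat{S}$ are fixed.
Every family of this form occurs.
The family $\mat{D}\mat{Q}$ of~\cite{Mor} is the case of a single block and $\mat{S}=\I$.

Two further theorems weaken the hypothesis in the necessity direction.
For a real-analytic norm it suffices that truncation be locally optimal on a set of tensors of positive measure (Theorem~\ref{thm:zeroone}); this strengthens the theorem of~\cite{Mor} in the Frobenius norm itself.
If, for a norm on all sizes, truncation is within a factor $C$ of optimal at all t-ranks, then the norm is within a factor $C^4e^{7\sqrt{\log C}}$ of an invariant norm, and the square root cannot be improved as $C\to1$ (Theorem~\ref{thm:stability}).
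Section~\ref{sec:practical} applies these results to the standard tensor norms.

Two classical ideas enter the proofs.
Turning a vector by a long product of nearby projections is the mechanism of the quantum Zeno effect, and products of orthogonal projections and their limits were studied by Oikhberg~\cite{Oikhberg}.
The blocks in our classification are analogues of the Hilbert components of a complex space with an absolute norm, due to Schneider and Turner~\cite{SchneiderTurner} and Kalton and Wood~\cite{KaltonWood}.
We prove the versions that we need.

\section{Preliminaries and Notation}

We write $[n]=\{1,\dots,n\}$, and $\FF$ stands for $\RR$ or $\CC$.
The standard basis vectors are $\e_1,\e_2,\dots$, and $\ii$ is the imaginary unit.

\subsection{Linear Algebra}
The singular values of $\mat{A}\in\FF^{m\times p}$ are $\sigma_1(\mat{A})\ge\sigma_2(\mat{A})\ge\cdots$, continued by zeros.
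We denote by $[\mat{A}]_r$ the sum of the first $r$ terms of an SVD of $\mat{A}$ over $\FF$.
Weyl's inequality~\cite{HornJohnson} gives
\begin{equation}\label{eq:weyl}
\sigma_{j+r}(\mat{A})\le\sigma_j(\mat{A}-\mat{B})\qquad\text{for all $j\ge1$, whenever }\rank(\mat{B})\le r .
\end{equation}
A unitarily invariant matrix norm is a symmetric gauge function of the singular values, and is nondecreasing in each of them~\cite{HornJohnson}.
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.
Projections are always orthogonal, and the \textbf{corank} of a projection is the dimension of its kernel.
A \textbf{frame} is an orthonormal tuple of vectors.

\subsection{Tensors and the Tubal Tensor Framework}
We identify $\RR^{m\times p\times n}$ with $\RR^m\otimes\RR^p\otimes\RR^n$ and put $q=\min(m,p)$.
Fixing the first, second or third index of a tensor gives its horizontal, lateral or frontal slices.
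The tensor $\tX\times_3\M$ is obtained by multiplying every tube of $\tX$ by $\M$.

\begin{definition}[{\cite{Kernfeld,AvronMor}}]
An invertible $\M\in\CC^{n\times n}$ is \textbf{admissible} if there is an involution $k\mapsto k'$ of $[n]$ with $\M_{k',:}=\overline{\M_{k,:}}$.
The \textbf{slices} of $\tX$ under $\M$ are the frontal slices $\slc{X}_1,\dots,\slc{X}_n$ of $\tX\times_3\M$.
The product $\tX\mm\tY$ is the tensor with slices $\slc{X}_k\slc{Y}_k$, and a tensor is \textbf{$\mm$-unitary} if its slices are unitary.
\end{definition}

The admissible transforms are those for which real tubes are closed under $\mm$~\cite[Lemma~2]{AvronMor}.
All tensors below are real, and all transforms are admissible.
A tensor is real exactly when $\slc{X}_{k'}=\overline{\slc{X}_k}$ for all $k$.
Choose a set $K\subset[n]$ containing one index from each set $\{k,k'\}$, and let $\FF_k=\RR$ if $k'=k$ and $\FF_k=\CC$ otherwise.
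Then a real tensor is specified by an arbitrary choice of $\slc{X}_k\in\FF_k^{m\times p}$ for $k\in K$.
We construct tensors in this way without further comment.

The tSVDM consists of an SVD of each slice~\cite{Kernfeld}.
We call two tensors \textbf{$\M$-equivalent} if their corresponding slices have the same singular values, that is, if they differ by $\mm$-unitary factors on the left and on the right.

\begin{definition}[{\cite{KilmerPNAS,Mor}}]
The \textbf{multirank} of $\tX$ is $(\rank\slc{X}_k)_{k\in[n]}$, and its largest entry is the \textbf{t-rank}.
A vector $\br\in\{0,\dots,q\}^n$ is a \textbf{valid} multirank if $r_{k'}=r_k$ for all $k$.
A \textbf{truncation} $\tX_{\br}$ is a tensor with slices $[\slc{X}_k]_{r_k}$, $k\in K$.
Truncation to t-rank $r$ is the case $\br=(r,\dots,r)$.
\end{definition}

We call a valid $\br$ \textbf{positive} if all $r_k\ge1$, and \textbf{proper} if $1\le r_k\le q-1$ for all $k$.
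Multiranks are compared entrywise.
Rescaling or permuting the rows of $\M$ only rescales or permutes the slices, so it does not change the truncations, apart from the labeling of $\br$.
The result that we generalize is the following.

\begin{theorem}[{\cite[Theorem~3.3]{Mor}}]\label{thm:mor}
The inequality $\|\tX-\tX_{\br}\|_F\le\|\tX-\tY\|_F$ holds for real tensors $\tX$ of all sizes, all valid $\br$ and all real $\tY$ of multirank at most $\br$ if and only if $\M=\mat{D}\mat{Q}$ with $\mat{D}$ real diagonal and $\mat{Q}$ unitary.
\end{theorem}

The operators of multiplication by a real tube form the commutative algebra
\[
\AM_{\M}=\{\M^{-1}\diag(\mat{z})\M : z_{k'}=\overline{z_k}\text{ for all }k\}.
\]
It consists of all real matrices diagonalized by $\M$.
Let $\UM_{\M}\subset\AM_{\M}$ be the group on which all $|z_k|=1$.
For $\mat{U}\in\UM_{\M}$, the tensors $\tX$ and $\tX\times_3\mat{U}$ are $\M$-equivalent.

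\begin{lemma}\label{lem:unimodular}
All matrices in $\UM_{\M}$ are orthogonal if and only if $\M=\mat{D}\mat{Q}$ with $\mat{D}$ positive diagonal and $\mat{Q}$ admissible and unitary.
\end{lemma}
\begin{proof}
If $\M=\mat{D}\mat{Q}$, the elements $\mat{Q}^\CT\diag(\mat{z})\mat{Q}$ of $\UM_{\M}$ are real and unitary.
Conversely, for $j\ne k$ some element of $\UM_{\M}$ has $z_j\ne z_k$: take $z_k=\ii$ if $j=k'$, and use signs otherwise.
Columns $j$ and $k$ of $\M^{-1}$ are then eigenvectors of an orthogonal matrix for distinct eigenvalues, so they are orthogonal.
Hence $\M$ has orthogonal rows, and we normalize them.
\end{proof}

\section{Results}\label{sec:results}

\subsection{One Size and One Multirank}
Fix $m,p$, a transform $\M$ and a valid multirank $\br$.
A \textbf{loss} is a lower semicontinuous function $\ell\colon\RR^{m\times p\times n}\to\RR\cup\{+\infty\}$.
It need not be convex, homogeneous or symmetric.

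\begin{definition}
We write $\tT\preceq_{\br}\tE$ if, for every $k$,
\[
\begin{cases}
\slc{T}_k=\slc{E}_k & \text{when } r_k=0,\\
\rank(\slc{T}_k)\le q-r_k\ \text{ and }\ \sigma_j(\slc{T}_k)\le\sigma_j(\slc{E}_k)\text{ for all }j & \text{when } r_k\ge1 .
\end{cases}
\]
An \textbf{$\br$-compression} is a linear map $\Gamma$ on $\RR^{m\times p\times n}$ that acts on the slices by $\slc{E}_k\mapsto\mat{P}_k\slc{E}_k\mat{R}_k$ for $k\in K$, where $\mat{P}_k$ and $\mat{R}_k$ are projections of corank $r_k$ on $\FF_k^m$ and $\FF_k^p$.
\end{definition}

\begin{theorem}\label{thm:main}
For every loss $\ell$ the following are equivalent.
\begin{enumerate}
\item[(a)] For each $\tX$, some truncation $\tX_{\br}$ minimizes $\ell(\tX-\tY)$ over the tensors $\tY$ of multirank at most $\br$.
\item[(b)] For each $\tX$, every truncation $\tX_{\br}$ does so.
\item[(c)] $\ell(\tT)\le\ell(\tE)$ whenever $\tT\preceq_{\br}\tE$.
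\item[(d)] $\ell(\Gamma\tE)\le\ell(\tE)$ for every $\tE$ and every $\br$-compression $\Gamma$.
\end{enumerate}
\end{theorem}

When these conditions hold, we say that \textbf{truncation to $\br$ is optimal for $\ell$}.
If $\br$ is positive, applying (c) in both directions gives
\begin{equation}\label{eq:inv}
\ell(\tT)=\ell(\tT')\quad\text{for all $\M$-equivalent $\tT,\tT'$ of multirank at most }(q-r_k)_{k\in[n]}.
\end{equation}
Sufficiency is the usual argument for Mirsky's theorem.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
If $\tY$ has multirank at most $\br$, then \eqref{eq:weyl} gives $\tX-\tX_{\br}\preceq_{\br}\tX-\tY$ for every truncation.
Thus (c) implies (b), which implies (a).
\end{proof}

Necessity takes two steps.
The first lemma, with $C=1$, shows that (a) implies (d).
We allow a constant for later use.

\begin{lemma}\label{lem:compress}
Let $1\le C<\infty$.
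Suppose that every $\tX$ has a truncation with $\ell(\tX-\tX_{\br})\le C\ell(\tX-\tY)$ for all $\tY$ of multirank at most $\br$.
Then $\ell(\Gamma\tE)\le C\ell(\tE)$ for every $\tE$ and every $\br$-compression $\Gamma$.
\end{lemma}
\begin{proof}
For each $k\in K$, use orthonormal bases of $\FF_k^m$ and $\FF_k^p$ whose first $r_k$ vectors span the kernels of $\mat{P}_k$ and $\mat{R}_k$.
Partition $\slc{E}_k$ accordingly into blocks $\mat{E}_{11},\mat{E}_{12},\mat{E}_{21},\mat{E}_{22}$, some of which may be empty.
For large $t$ put $\mat{H}_t=\mat{E}_{21}(t\I-\mat{E}_{11})^{-1}\mat{E}_{12}$, and define $\tX(t)$ and $\tY(t)$ by
\[
\slc{X}_k=\begin{bmatrix}t\I&0\\0&\mat{E}_{22}+\mat{H}_t\end{bmatrix},
\qquad
\slc{Y}_k=\begin{bmatrix}t\I-\mat{E}_{11}&-\mat{E}_{12}\\-\mat{E}_{21}&\mat{H}_t\end{bmatrix}.
\]
The Schur complement of the leading block of $\slc{Y}_k$ vanishes, so $\tY(t)$ has multirank $\br$.
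Also $\tX(t)-\tY(t)=\tE$.
Since $\mat{H}_t\to0$, for large $t$ the truncation of $\tX(t)$ is unique and keeps exactly the blocks $t\I$.
The residuals $\tX(t)-\tX(t)_{\br}$ thus converge to $\Gamma\tE$, and each has loss at most $C\ell(\tE)$.
Lower semicontinuity finishes the proof.
\end{proof}

The second lemma shows that repeated compressions reach everything below a given tensor.

\begin{lemma}\label{lem:zeno}
Let $H\subset\RR^{m\times p\times n}$ be closed and mapped into itself by all $\br$-compressions.
If $\tE\in H$ and $\tT\preceq_{\br}\tE$, then $\tT\in H$.
\end{lemma}
\begin{proof}
Compressing onto leading singular vectors shows that $H$ contains a tensor with slices $[\slc{E}_k]_{q-r_k}$.
It agrees with $\tT$ in the slices with $r_k\in\{0,q\}$.
We correct the other slices one at a time.
A slice of rank at most $q-r_j$ is left unchanged by suitable projections of corank $r_j$, so we may work on one $k\in K$ while holding the others fixed.
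Put $s=q-r_k$, so that $1\le s<q$, and write the current slice as
\[
\sum_{j=1}^s a_j\mat{u}_j\mat{v}_j^\CT
\]
with $a_j\ge0$ and frames $(\mat{u}_j)$, $(\mat{v}_j)$ over $\FF_k$.
We call a change of this slice \emph{allowed} if it keeps the tensor in $H$.

\emph{One step.}
Fix $i\in[s]$ and a unit vector $\mat{w}$ orthogonal to all $\mat{u}_j$.
Let $\mat{u}(\theta)=\cos\theta\,\mat{u}_i+\sin\theta\,\mat{w}$ and $\mat{w}(\theta)=-\sin\theta\,\mat{u}_i+\cos\theta\,\mat{w}$.
Because $1\le r_k\le m-s$, there is a projection $\mat{P}_k$ of corank $r_k$ that annihilates $\mat{w}(\theta)$ and fixes $\mat{u}(\theta)$ and all $\mat{u}_j$ with $j\neq i$.
Take $\mat{R}_k$ fixing all $\mat{v}_j$.
Since $\mat{P}_k\mat{u}_i=\cos\theta\,\mat{u}(\theta)$, the change
\begin{equation}\label{eq:step}
(a_i,\mat{u}_i)\longmapsto(a_i\cos\theta,\ \mat{u}(\theta))
\end{equation}
is allowed for $0\le\theta\le\pi/2$.
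In particular, we can lower each $a_i$ from $\sigma_i(\slc{E}_k)$ to $\sigma_i(\slc{T}_k)$.
It remains to move the two frames without changing the coefficients.

\emph{Moving one vector.}
Apply \eqref{eq:step} $h$ times with angle $\theta/h$ in the same plane.
The result is $(a_i\cos^h(\theta/h),\mat{u}(\theta))$.
As $H$ is closed and $\cos^h(\theta/h)\to1$, replacing $\mat{u}_i$ by $\mat{u}(\theta)$ is allowed.
Now let $\mat{x}$ be any unit vector orthogonal to the $\mat{u}_j$ with $j\ne i$.
Since $s<m$, we can write $\mat{x}=\cos\theta\,\mat{w}+\sin\theta\,\zeta\mat{u}_i$ with $\mat{w}$ as above, $0\le\theta\le\pi/2$, and $\zeta\in\FF_k$ of modulus one.
First replace $\mat{u}_i$ by $\mat{w}$.
Then $\zeta\mat{u}_i$ is orthogonal to the new frame, and a second rotation replaces $\mat{w}$ by $\mat{x}$.
So replacing $\mat{u}_i$ by $\mat{x}$ is allowed.

\emph{Moving a frame.}
Let $(\mat{x}_1,\dots,\mat{x}_s)$ be a target frame, and suppose that $\mat{u}_j=\mat{x}_j$ for $j<i$.
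For each $j>i$ in turn, replace $\mat{u}_j$ by a unit vector orthogonal to $\mat{x}_i$ and to the other $s-1$ current vectors.
Such a vector exists because $s<m$.
Afterwards $\mat{x}_i$ is orthogonal to all $\mat{u}_j$ with $j\ne i$, so it may replace $\mat{u}_i$.
By induction every frame can be reached.
The same argument applies to $(\mat{v}_j)$, because $s<p$.
Moving to the singular vectors of $\slc{T}_k$ turns the slice into $\slc{T}_k$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Lemma~\ref{lem:compress} shows that (a) implies (d).
Under (d), the closed set $H=\{\tZ:\ell(\tZ)\le\ell(\tE)\}$ satisfies the hypothesis of Lemma~\ref{lem:zeno}, and (c) follows.
\end{proof}

\subsection{The Optimal Transforms of a Norm}
The usual tensor norms are defined for all $m$ and $p$, and do not change when zero horizontal or lateral slices are appended.
Such a family is the same thing as a norm on
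\[
\TT_n=\bigcup_{m,p\ge1}\RR^{m\times p\times n},
\]
where smaller tensors are embedded in larger ones by zero padding.
We call $\M$ an \textbf{optimal transform} for a norm $N$ on $\TT_n$ if truncation is optimal for $N$ in all sizes and at all valid multiranks.
We call $N$ \textbf{$\M$-invariant} if it takes equal values on $\M$-equivalent tensors.

\begin{theorem}\label{thm:invariance}
For a norm $N$ on $\TT_n$ and a transform $\M$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is a positive valid $\br$ such that truncation to $\br$ is optimal for $N$ in all sizes $m,p\ge\max_k r_k$.
\item[(b)] $\M$ is an optimal transform for $N$.
\item[(c)] $N$ is $\M$-invariant.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (c), and let $\tT\preceq_{\br}\tE$.
We may replace $\tT$ and $\tE$ by equivalent tensors whose slices are diagonal and list the singular values in order.
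Then $\tT$ lies in the convex hull of the tensors obtained from $\tE$ by changing signs of diagonal entries in the slices $k\in K$.
These tensors are equivalent to $\tE$, so $N(\tT)\le N(\tE)$, and Theorem~\ref{thm:main} gives (b).
Clearly (b) implies (a).
Under (a), any two equivalent tensors satisfy the rank bound in \eqref{eq:inv} after enough padding, which gives (c).
\end{proof}

We can now give the analogue of the formula $\M=\mat{D}\mat{Q}$ for an arbitrary norm.
Let
\[
\mat{F}=\frac1{\sqrt2}\begin{bmatrix}1&\ii\\1&-\ii\end{bmatrix},
\]
the transform for which tubes of length two multiply, up to a scale factor, as complex numbers.

\begin{theorem}\label{thm:classification}
Let $N$ be a norm on $\TT_n$ that has an optimal transform.
There are a real invertible matrix $\mat{S}$ and integers $b,c\ge0$ and $n_1,\dots,n_b\ge1$, with $n_1+\dots+n_b+2c=n$, such that the following hold.
\begin{enumerate}
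\item[(i)] An admissible $\M$ is optimal for $N$ if and only if
\begin{equation}\label{eq:family}
\M=\boldsymbol{\Pi}\,\mat{D}\,\diag(\mat{Q}_1,\dots,\mat{Q}_b,\underbrace{\mat{F},\dots,\mat{F}}_{c})\,\mat{S},
\end{equation}
where $\boldsymbol{\Pi}$ is a permutation matrix, $\mat{D}$ is an invertible complex diagonal matrix, and each $\mat{Q}_i$ is an admissible unitary matrix of order $n_i$.
\item[(ii)] Split the frontal slices of $\tX\times_3\mat{S}$ into consecutive groups $\tX^{(1)},\dots,\tX^{(b+c)}$ according to the blocks in \eqref{eq:family}.
If $i\le b$ and $n_i\ge2$, then $N(\tX)$ depends on $\tX^{(i)}$ only through $\|\tX^{(i)}\|_F$.
\end{enumerate}
Conversely, for any such $\mat{S}$, $b$, $c$ and $n_1,\dots,n_b$, the admissible matrices \eqref{eq:family} are exactly the optimal transforms of the norm
\begin{equation}\label{eq:model}
N(\tX)=\sum_{i=1}^b\|\tX^{(i)}\|_F+\sum_{i=b+1}^{b+c}\big\|\tX^{(i)}_{:,:,1}+\ii\,\tX^{(i)}_{:,:,2}\big\|_2 .
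\end{equation}
\end{theorem}
\begin{proof}
See Subsection~\ref{sec:proofclass}.
\end{proof}

Part (ii) is a rigidity statement.
Wherever a norm leaves any freedom in the choice of the product, the norm is Euclidean.

\subsection{Optimality for Some Tensors, and Near Optimality}
The necessity statements above assume exact optimality for every tensor.
We now relax each of these two requirements.

\begin{theorem}\label{thm:zeroone}
Fix $m,p,\M$ and a valid $\br$.
Let $N$ be a norm on $\RR^{m\times p\times n}$ that is real-analytic away from the origin.
If truncation to $\br$ is not optimal for $N$, then for Lebesgue almost every $\tX$ the truncation $\tX_{\br}$ is not even a local minimizer of $N(\tX-\tY)$ among the tensors $\tY$ of multirank at most $\br$.
\end{theorem}
\begin{proof}
See Subsection~\ref{sec:proofzeroone}.
\end{proof}

For a norm $N$ on $\TT_n$ and a transform $\M$, let $C\in[1,\infty]$ be the least constant such that
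\[
N(\tX-\tX_{(r,\dots,r)})\le C\,N(\tX-\tY)
\]
for all sizes, all $1\le r\le q$, all $\tX$, all its truncations, and all $\tY$ of t-rank at most $r$.
Let $\Delta\in[1,\infty]$ be the infimum of the numbers $\lambda$ for which some $\M$-invariant norm $N_0$ satisfies $N_0\le N\le\lambda N_0$.

\begin{theorem}\label{thm:stability}
For every $n$, every transform $\M$ and every norm on $\TT_n$,
\[
C\le\Delta\le C^4\exp\big(7\sqrt{\log C}\big).
\]
Already for $n=1$, there are norms with $C>1$ arbitrarily close to $1$ and $\log\Delta\ge\frac14\sqrt{\log C}$.
\end{theorem}
\begin{proof}
See Subsection~\ref{sec:proofstability}.
\end{proof}

The bound thus has the right order as $C\to1$.
We do not claim that the power $C^4$ is the right one for large $C$.

\section{Practical Implications}\label{sec:practical}

A tubal tensor is also a linear operator $\tY\mapsto\tX\mm\tY$ from $\RR^{p\times1\times n}$ to $\RR^{m\times1\times n}$.
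Its matrix in the standard bases is
\[
\mat{T}_{\tX}=\sum_{k=1}^n\slc{X}_k\otimes\M^{-1}\e_k\e_k^\T\M ,
\]
which for the t-product is block circulant up to a reordering of the coordinates.
The operator norm $\|\mat{T}_{\tX}\|_2$ controls the error made when a truncation is applied to new data.
Our first corollary shows that it selects the same transforms as the Frobenius norm.
One size and one multirank are enough to decide.

\begin{corollary}\label{cor:operator}
Fix $m,p$ and a proper $\br$.
Let $N(\tX)$ be either $\|\tX\|_F$ or $\Phi(\mat{T}_{\tX})$, where $\Phi$ is any unitarily invariant matrix norm.
Then truncation to $\br$ is optimal for $N$ if and only if $\M=\mat{D}\mat{Q}$ with $\mat{D}$ real diagonal and $\mat{Q}$ unitary.
If $\M$ is not of this form, then for almost every $\tX$ the truncation is not a local minimizer in the Frobenius norm.
\end{corollary}
\begin{proof}
If $\M=\mat{D}\mat{Q}$, then $\|\tX\|_F^2=\sum_kd_k^{-2}\|\slc{X}_k\|_F^2$, and $\mat{T}_{\tX}$ is unitarily equivalent to $\diag(\slc{X}_1,\dots,\slc{X}_n)$.
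In both cases condition (c) of Theorem~\ref{thm:main} holds.

Conversely, let truncation be optimal and let $\mat{U}=\M^{-1}\diag(\mat{z})\M\in\UM_{\M}$.
Since $\br$ is proper, \eqref{eq:inv} applies to the tensors $\e_1\otimes\e_1\otimes\mat{x}$.
For the Frobenius norm it gives $\|\mat{U}\mat{x}\|_2=\|\mat{x}\|_2$ for all $\mat{x}\in\RR^n$.
For $\Phi$, compare the tensors with slices $z_k\e_1\e_1^\T$ and $\e_1\e_1^\T$.
Their operators are $\e_1\e_1^\T\otimes\mat{U}$ and $\e_1\e_1^\T\otimes\I$.
Let $\varphi$ be the gauge function of $\Phi$ restricted to $n$ coordinates.
Averaging over permutations of the coordinates gives
\[
\varphi(1,\dots,1)=\varphi(\sigma_1(\mat{U}),\dots,\sigma_n(\mat{U}))\ge\Big(\frac1n\sum_j\sigma_j(\mat{U})\Big)\varphi(1,\dots,1).
\]
As $\prod_j\sigma_j(\mat{U})=|\det\mat{U}|=1$, the inequality of arithmetic and geometric means forces all $\sigma_j(\mat{U})=1$.
In both cases $\mat{U}$ is orthogonal, and Lemma~\ref{lem:unimodular} applies.
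The last assertion follows from Theorem~\ref{thm:zeroone}.
\end{proof}

The Frobenius case contains Theorem~\ref{thm:mor}.
For several other common norms, no choice of transform succeeds.
Recall that the tensor spectral norm is the maximum of $\langle\tX,\mat{u}\otimes\mat{v}\otimes\mat{w}\rangle$ over real unit vectors, and that the tensor nuclear norm is its dual.

\begin{corollary}\label{cor:none}
Let $n\ge3$, and fix $m,p$, any transform $\M$ and any proper $\br$.
Truncation to $\br$ is not optimal for the tensor spectral norm, for the tensor nuclear norm, or for the Schatten $t$-norm of any of the three unfoldings with $t\in[1,\infty]\setminus\{2\}$.
\end{corollary}
\begin{proof}
As $n\ge3$, there are distinct $j,k\in K$.
Choose real unit vectors $\mat{w}_1,\mat{w}_2$ with $\M\mat{w}_1$ supported on $\{j,j'\}$ and $\M\mat{w}_2$ supported on $\{k,k'\}$.
The three tensors
\[
\e_1\otimes\e_1\otimes(\mat{w}_1\pm\mat{w}_2),\qquad \e_1\otimes\e_1\otimes\mat{w}_1+\e_2\otimes\e_2\otimes\mat{w}_2
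\]
are $\M$-equivalent and have t-rank one.
Optimality would make their norms equal, by \eqref{eq:inv}.
Each listed norm of $\e_1\otimes\e_1\otimes\mat{x}$ is $\|\mat{x}\|_2$, so $\mat{w}_1\perp\mat{w}_2$ and the common value is $\sqrt2$.
But the third tensor then has spectral norm $1$, nuclear norm $2$, and Schatten norms $2^{1/t}$.
\end{proof}

There is a general reason for this failure.
The norms above do not prefer any orthonormal basis of the tubes, and the Frobenius norm is the only such norm that is compatible with truncation.

\begin{corollary}\label{cor:unique}
A norm $N$ on $\TT_n$ is a positive multiple of the Frobenius norm in each of the following cases.
\begin{enumerate}
\item[(i)] $n\ge3$, $N$ has an optimal transform, and $N(\tX\times_3\mat{W})=N(\tX)$ for all $\tX$ and all real orthogonal $\mat{W}$.
\item[(ii)] $n\ge2$, and both the discrete Fourier transform and the identity are optimal for $N$.
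\end{enumerate}
\end{corollary}
\begin{proof}
Let $\mathfrak{Z}$ be the intersection of the algebras $\AM_{\M}$ over all optimal $\M$.
In (i), $\M\mat{W}$ is optimal whenever $\M$ is, and $\AM_{\M\mat{W}}=\mat{W}^\T\AM_{\M}\mat{W}$.
So $\mathfrak{Z}$ is a commutative space of matrices that is invariant under orthogonal conjugation.
Under this action $\RR^{n\times n}$ is the sum of three inequivalent irreducible subspaces: the scalar, the traceless symmetric and the skew-symmetric matrices.
The last two are not commutative for $n\ge3$, so $\mathfrak{Z}=\RR\I$.
In (ii), the elements of $\mathfrak{Z}$ are both circulant and diagonal, and again $\mathfrak{Z}=\RR\I$.

By \eqref{eq:family}, $\mathfrak{Z}$ contains $\mat{S}^{-1}\mat{B}\mat{S}$ whenever $\mat{B}$ is the coordinate projection onto a block, or is a rotation by a right angle on an $\mat{F}$-block and zero elsewhere.
Therefore $b=1$ and $c=0$.
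By Theorem~\ref{thm:classification}(ii) and homogeneity, $N(\tX)$ is a multiple of $\|\tX\times_3\mat{S}\|_F$.
The quadratic form $\mat{S}^\T\mat{S}$ is invariant under all orthogonal matrices in (i).
In (ii) it is invariant under sign changes and the cyclic shift, which belong to the two groups $\UM_{\M}$.
Hence it is scalar.
\end{proof}

The condition $n\ge3$ in (i) is needed, as \eqref{eq:model} with $b=0$, $c=1$ and $\mat{S}=\I$ shows.

\section{Numerical Illustrations}

The following small examples can be evaluated in closed form.

\subsection{Invariance in a Fixed Size}
Let $n=1$, $m=p=q$ and $1\le r<q$, and put
\[
N(\mat{Z})=\max\{\|\mat{Z}\|_2,\ |\Tr\mat{Z}|/(q-r)\}.
\]
This norm dominates $\|\cdot\|_2$ and equals it on matrices of rank at most $q-r$.
By Theorem~\ref{thm:main}, truncation to rank $r$ is optimal.
Yet $N(\I)>N(\diag(-1,1,\dots,1))$, so $N$ is not unitarily invariant.
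The rank bound in \eqref{eq:inv} therefore cannot be dropped, and Theorem~\ref{thm:invariance} does need all sizes.

\subsection{The Two Spectral Norms}
Let $\M=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $\slc{X}_1=\diag(2,1)$ and $\slc{X}_2=\diag(2,-1)$.
The residual of the truncation to t-rank one has operator norm
\[
\|\M^{-1}\diag(1,-1)\M\|_2=1+\sqrt2 .
\]
Keeping the smaller diagonal entries instead leaves a residual of operator norm $2$.

Next let $\M$ be any real orthogonal matrix of order $n$, let $m=p=n+1$ and $\varepsilon>0$, and take $\slc{X}_k=(1+\varepsilon)\e_k\e_k^\T+\e_{n+1}\e_{n+1}^\T$.
Truncation to t-rank one leaves a residual of tensor spectral norm $\sqrt n$.
The tensor with all slices equal to $\e_{n+1}\e_{n+1}^\T$ leaves only $1+\varepsilon$.

\subsection{Color Images}
Let $n=3$, with tubes holding red, green and blue values, and let
\[
\mat{S}=\begin{bmatrix}0.299&0.587&0.114\\-0.299&-0.587&0.886\\0.701&-0.587&-0.114\end{bmatrix}
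\]
compute the luminance and two color differences.
Measure the error by the Frobenius norm of the luminance plus the joint Frobenius norm of the color differences.
This is \eqref{eq:model} with $n_1=1$, $n_2=2$ and $c=0$.
Up to scaling and order of the rows, the optimal transforms keep the luminance row and mix the other two by an admissible unitary matrix.
None of them has orthogonal rows, since the luminance row is not orthogonal to the plane of the other two.
The transforms that are optimal here are thus disjoint from those of Theorem~\ref{thm:mor}.

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:classification}}\label{sec:proofclass}
By Theorem~\ref{thm:invariance}, $\M$ is optimal exactly when $N$ is $\M$-invariant.
We use this throughout.

\emph{Step 1: a common inner product.}
The linear isometries of the norm $\mat{x}\mapsto N(\e_1\otimes\e_1\otimes\mat{x})$ on $\RR^n$ form a compact group.
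Hence some real invertible $\mat{S}_0$ conjugates all of them into orthogonal matrices~\cite{DeutschSchneider}.
A transform $\M$ is optimal for $N$ exactly when $\M\mat{S}_0^{-1}$ is optimal for $\tX\mapsto N(\tX\times_3\mat{S}_0^{-1})$, so we may assume $\mat{S}_0=\I$.
For optimal $\M$ the group $\UM_{\M}$ consists of isometries.
By Lemma~\ref{lem:unimodular}, every optimal $\M$ now has orthogonal rows.
In particular, the transpose of $\M^{-1}\diag(\mat{z})\M\in\AM_{\M}$ is $\M^{-1}\diag(\overline{\mat{z}})\M$.

\emph{Step 2: the blocks.}
Let $\BB\subset\RR^{n\times n}$ be the real algebra generated by all $\AM_{\M}$ with $\M$ optimal, and let $\BB'$ be its commutant in $\RR^{n\times n}$.
Each $\AM_{\M}$ contains a matrix with $n$ distinct eigenvalues, so a real matrix commuting with $\AM_{\M}$ belongs to $\AM_{\M}$.
Thus
\begin{equation}\label{eq:commutant}
\BB'\subset\AM_{\M}\subset\BB\qquad\text{for every optimal }\M ,
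\end{equation}
and $\BB'$ is commutative.
As $\BB$ is closed under transposition, $\RR^n$ is an orthogonal sum of minimal $\BB$-invariant subspaces $V_i$.
The projections $\mat{P}_i$ onto them lie in $\BB'\subset\BB$.
So $\BB$ is the direct sum of the algebras $\BB_i=\mat{P}_i\BB$, and $\BB_i$ acts irreducibly on $V_i$.

By Schur's lemma the commutant $\KK_i$ of $\BB_i$ on $V_i$ is a real division algebra.
It is commutative, so it is $\RR$ or $\CC$, and the density theorem gives $\BB_i=\End_{\KK_i}(V_i)$.
If $\KK_i=\CC$, let $\mat{J}_i\in\KK_i$ satisfy $\mat{J}_i^2=-\I$.
Then $\mat{J}_i^\T\in\KK_i$ equals $\pm\mat{J}_i$, and the sign is negative because a real symmetric matrix cannot square to $-\I$.
In either case $V_i$ is an inner product space over $\KK_i$ with its Euclidean norm, and transposition in $\BB_i$ is the adjoint.
Put $d_i=\dim_{\KK_i}V_i$.

\emph{Step 3: if $d_i\ge2$, then $N(\tX)$ depends on the component $\tX\times_3\mat{P}_i$ only through its Frobenius norm.}
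By padding we may take $m=p\ge3$.
Let $\mathfrak{g}$ be the Lie algebra of the group of linear isometries of $N$ on $\RR^m\otimes\RR^m\otimes\RR^n$.
For distinct $\alpha,\beta\in[m]$ and $\mat{B}\in\RR^{n\times n}$, put
\[
L_{\alpha\beta}(\mat{B})=\e_\alpha\e_\beta^\T\otimes\I\otimes\mat{B}-\e_\beta\e_\alpha^\T\otimes\I\otimes\mat{B}^\T .
\]
Suppose that $\M$ is optimal and $\mat{B}=\M^{-1}\diag(\mat{z})\M\in\AM_{\M}$.
Then $L_{\alpha\beta}(\mat{B})$ multiplies slice $k$ on the left by the skew-Hermitian matrix $z_k\e_\alpha\e_\beta^\T-\overline{z_k}\e_\beta\e_\alpha^\T$, so it lies in $\mathfrak{g}$.
For distinct $\alpha,\beta,\gamma$, direct multiplication gives
\begin{equation}\label{eq:bracket}
[L_{\alpha\gamma}(\mat{B}_1),L_{\gamma\beta}(\mat{B}_2)]=L_{\alpha\beta}(\mat{B}_1\mat{B}_2).
\end{equation}
The matrices $\mat{B}$ with $L_{\alpha\beta}(\mat{B})\in\mathfrak{g}$ for all $\alpha\ne\beta$ therefore form an algebra, and this algebra contains $\BB$.

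Write $\KK=\KK_i$ and $d=d_i$, and choose a $\KK$-orthonormal basis $\mat{f}_1,\dots,\mat{f}_d$ of $V_i$.
The $i$-th component of a tensor becomes an array $\tZ\in\KK^{m\times m\times d}$, whose lateral slices are $m$ vectors in $\KK^{md}$.
For $\mat{B}\in\BB_i$, the map $L_{\alpha\beta}(\mat{B})$ annihilates the other components and acts on each of these vectors by the same skew-Hermitian matrix.
The matrices so obtained span all skew-Hermitian matrices of order $md$ whose $m$ diagonal blocks of order $d$ vanish.
The scalar form of \eqref{eq:bracket}, through an index in another block, supplies the remaining off-diagonal entries.
When $\KK=\CC$, the identity
\[
[\e_\mu\e_\nu^\T-\e_\nu\e_\mu^\T,\ \ii(\e_\mu\e_\nu^\T+\e_\nu\e_\mu^\T)]=2\ii(\e_\mu\e_\mu^\T-\e_\nu\e_\nu^\T)
\]
supplies the traceless diagonal.
Hence $N$ is invariant under $SO(md)$ or $SU(md)$, acting on the lateral slices of $\tZ$ and fixing the other components.
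Since $m<md$, two $m$-tuples in $\KK^{md}$ with the same Gram matrix differ by an element of this group.
The same argument works with the first two modes exchanged.
So $N$ is unchanged by any change of $\tZ$ that preserves the Gram matrix of its lateral slices, or that of its horizontal slices.

Let $\mat{G}$ be the lateral Gram matrix.
We may first replace $\tZ$ by $\mat{G}^{1/2}\otimes\mat{f}_1$.
Multiplying $\mat{G}^{1/2}$ by unitary matrices on the left and then on the right, we reach
\[
\sum_{j=1}^m a_j\,\e_j\otimes\e_j\otimes\mat{f}_1,\qquad a_j\ge0,\qquad\sum_ja_j^2=\|\tZ\|_F^2 .
\]
For some $j\ge2$, replace the $j$-th term by $a_j\,\e_1\otimes\e_j\otimes\mat{f}_2$; here we use $d\ge2$.
The lateral slices remain orthogonal and keep their lengths.
The horizontal slices are now orthogonal as well, and the first is $a_1\e_1\otimes\mat{f}_1+a_j\e_j\otimes\mat{f}_2$.
We may replace it by $(a_1^2+a_j^2)^{1/2}\e_1\otimes\mat{f}_1$, which merges the $j$-th term into the first.
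Doing this for $j=2,\dots,m$ leads to $\|\tZ\|_F\,\e_1\otimes\e_1\otimes\mat{f}_1$, as claimed.

\emph{Step 4: the optimal transforms.}
After an orthogonal change of coordinates, which we absorb into $\mat{S}$, the spaces $V_i$ are consecutive coordinate blocks, with the complex ones last.
By \eqref{eq:commutant}, every optimal $\M$ diagonalizes all $\mat{P}_i$, so each of its rows is supported in one block.
By Step~1, up to scaling and order of its rows, $\M$ is block diagonal with admissible unitary blocks $\mat{Q}_i$.

Suppose that $d_i\ge2$, and form $\widetilde{\M}$ from such an $\M$ by replacing $\mat{Q}_i$ with any admissible unitary matrix.
If two tensors are $\widetilde{\M}$-equivalent, their $i$-th components have equal Frobenius norms.
By Step~3 we can make these components equal without changing $N$, and then the tensors are $\M$-equivalent.
So $\widetilde{\M}$ is optimal.
Taking the new block to be the identity shows that $\BB_i$ contains a matrix of real rank one, which is impossible if $\KK_i=\CC$.
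Thus $\KK_i=\CC$ only when $d_i=1$.

In that case $V_i$ is a plane and $\mat{J}_i$ is a rotation by a right angle.
By \eqref{eq:commutant}, the rows of $\mat{Q}_i$ are left eigenvectors of $\mat{J}_i$, so $\mat{Q}_i=\mat{F}$ up to scaling and order of the rows.
If $\KK_i=\RR$ and $d_i=1$, then $\mat{Q}_i=\pm1$.
The remaining blocks are real with $d_i\ge2$, and can be replaced freely, one at a time.
This proves (i), and Step~3 proves (ii).

\emph{Step 5: the converse.}
We may assume $\mat{S}=\I$.
The norm \eqref{eq:model} is invariant for every transform \eqref{eq:family}, so these are optimal.
On tubes it is the sum of the Euclidean norms of the prescribed blocks.
The extreme points of its unit ball are the Euclidean unit vectors supported in one block.
An isometry therefore has unit columns and determinant $\pm1$, and is orthogonal by the equality case of Hadamard's inequality.
So Step~1 holds with $\mat{S}_0=\I$.
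It remains to show that Step~2 recovers the prescribed blocks and their types.

The algebra $\BB$ contains the coordinate projection onto each prescribed block.
It also contains all symmetric matrices, and hence all real matrices, on each of the first $b$ blocks, and all rotations on each of the last $c$.
Each $\mat{P}_i$ commutes with these matrices, so $V_i$ is a sum of prescribed blocks.
If it contained two of them, then $\BB_i$ would contain a nontrivial idempotent, so $d_i\ge2$.
By Step~3, $N$ would be Euclidean on tensors with tubes in $V_i$.
This is false, because $N$ is additive across the two blocks.
Hence the $V_i$ are the prescribed blocks, and $\KK_i=\RR$ on the first $b$.
On one of the last $c$, $\KK_i=\RR$ would give $d_i=2$ and make the spectral norm of complex matrices a multiple of the Frobenius norm.
So $\KK_i=\CC$ there, and Step~4 completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:zeroone}}\label{sec:proofzeroone}
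Since truncation is not optimal, some $r_k<q$.
Let $\Omega$ be the set of tuples $\omega=(\mat{P}_k,\mat{R}_k)_{k\in K}$ of projections of corank $r_k$, and let $\Gamma_\omega$ be the corresponding compression.
The set $\Omega$ is a product of Grassmannians, hence a connected real-analytic manifold.
Let
\[
\mathcal{P}=\{(\omega,\tT):\Gamma_\omega\tT=\tT\ne0\}.
\]
This is an analytic vector bundle of positive rank over $\Omega$ with its zero section removed.
It is either connected or has two components exchanged by $\tT\mapsto-\tT$.
Fix a basis $(\tW_\alpha)$ of $\RR^{m\times p\times n}$, write $dN_{\tT}$ for the differential of $N$ at $\tT$, and define
\[
\psi(\omega,\tT)=\sum_\alpha\big(dN_{\tT}(\tW_\alpha-\Gamma_\omega\tW_\alpha)\big)^2 .
\]
The function $\psi$ is analytic on $\mathcal{P}$ and even in $\tT$.

Suppose that $\psi$ vanishes identically.
For any $\tE$ and $\omega$ with $\tT=\Gamma_\omega\tE\ne0$, convexity gives
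\[
N(\tE)\ge N(\tT)+dN_{\tT}(\tE-\Gamma_\omega\tE)=N(\tT).
\]
The inequality is trivial when $\Gamma_\omega\tE=0$.
So condition (d) of Theorem~\ref{thm:main} holds, contrary to our assumption.
Thus $\psi$ does not vanish identically on any component, and its zero set is null in $\mathcal{P}$.

For almost every $\tX$, each slice has $q$ distinct nonzero singular values.
Then $\tX_{\br}$ is unique and has multirank exactly $\br$, and $\tT=\tX-\tX_{\br}\ne0$.
Let $\omega$ consist of the projections whose kernels are spanned by the retained left and right singular vectors, so that $(\omega,\tT)\in\mathcal{P}$.
The tensors of multirank $\br$ form a manifold whose tangent space at $\tX_{\br}$ is $\ker\Gamma_\omega$.
If $\tX_{\br}$ is a local minimizer, then $dN_{\tT}$ vanishes on this space, that is, $\psi(\omega,\tT)=0$.

Finally, consider the triples $(\omega,\tT,\tY)$ with $(\omega,\tT)\in\mathcal{P}$ and $\slc{Y}_k=(\I-\mat{P}_k)\slc{Y}_k(\I-\mat{R}_k)$ for $k\in K$.
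They form a vector bundle over $\mathcal{P}$ whose total space has real dimension
\[
\sum_{k\in K}\dim_\RR(\FF_k)\big(r_k(m-r_k)+r_k(p-r_k)+(m-r_k)(p-r_k)+r_k^2\big)=mpn .
\]
The triples with $\psi(\omega,\tT)=0$ form a null set in it.
The map $(\omega,\tT,\tY)\mapsto\tT+\tY$ is smooth between manifolds of equal dimension, so it sends null sets to null sets.
The image contains every $\tX$ as above whose truncation is a local minimizer.
\qed

\subsection{Proof of Theorem~\ref{thm:stability}}\label{sec:proofstability}
\emph{The inequalities.}
If $N_0$ is $\M$-invariant and $N_0\le N\le\lambda N_0$, then Theorem~\ref{thm:invariance} gives
\[
N(\tX-\tX_{\br})\le\lambda N_0(\tX-\tX_{\br})\le\lambda N_0(\tX-\tY)\le\lambda N(\tX-\tY).
\]
Hence $C\le\Delta$.

Now let $C<\infty$.
Take equivalent tensors $\tZ,\tZ'\in\RR^{m\times m\times n}$, with slices $\slc{Z}_k$ and $\mat{U}_k\slc{Z}_k\mat{V}_k^\CT$ for unitary $\mat{U}_k,\mat{V}_k$ over $\FF_k$.
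Define the $2m\times m$ matrices
\[
\mat{A}_k(\theta)=\begin{bmatrix}\cos\theta\,\mat{U}_k\\ \sin\theta\,\I\end{bmatrix},\qquad
\mat{B}_k(\theta)=\begin{bmatrix}\cos\theta\,\mat{V}_k\\ \sin\theta\,\I\end{bmatrix},
\]
and let $\tZ(\theta)$ have slices $\mat{A}_k(\theta)\slc{Z}_k\mat{B}_k(\theta)^\CT$.
We have $\mat{A}_k(\eta)^\CT\mat{A}_k(\theta)=\cos(\theta-\eta)\I$, and likewise for $\mat{B}_k$.
The projections onto the ranges of $\mat{A}_k(\eta)$ and $\mat{B}_k(\eta)$ have corank $m$, and the corresponding compression sends $\tZ(\theta)$ to $\cos^2(\theta-\eta)\tZ(\eta)$.
Lemma~\ref{lem:compress} at t-rank $m$ yields
\[
\cos^2(\theta-\eta)\,N(\tZ(\eta))\le C\,N(\tZ(\theta))\qquad\text{for all }\theta,\eta .
\]
Dividing $[0,\pi/2]$ into $h\ge2$ equal parts, we find that $N(\tZ(0))$ and $N(\tZ(\pi/2))$ are within a factor $\gamma=C^h\cos^{-2h}(\pi/2h)$ of each other.
Here $\tZ(0)$ is $\tZ'$ padded with zeros, while $\tZ(\pi/2)$ does not depend on $\mat{U}_k$ or $\mat{V}_k$.
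Applying the same estimate with $\mat{U}_k=\mat{V}_k=\I$ gives $N(\tZ')\le\gamma^2N(\tZ)$.

Let $N_1(\tZ)$ be the supremum of $N$ over all products of $\tZ$, after any padding, with $\mm$-unitary tensors on the left and right.
This is an $\M$-invariant norm with $N\le N_1\le\gamma^2N$, so $\Delta\le\gamma^2$.
The function $-x^{-2}\log\cos x$ increases on $(0,\pi/2)$, so comparison with $x=\pi/4$ gives $-\log\cos(\pi/2h)\le2h^{-2}\log2$.
Consequently
\[
\log\Delta\le2h\log C+\frac{8\log2}{h}\qquad(h\ge2).
\]
If $C=1$, let $h\to\infty$.
Otherwise put $h_0=2\sqrt{\log2/\log C}$ and $h=\lfloor h_0\rfloor+2$.
This gives $\log\Delta\le4\log C+8\sqrt{\log2\,\log C}$, and $8\sqrt{\log2}<7$.

\emph{The square root is necessary.}
Let $n=1$ and $0<\delta\le1/160$.
For a real matrix $\mat{Z}$, define
\[
N(\mat{Z})^2=\max\Big\{\sqrt5\,\|\mat{Z}\mat{Z}^\T\|_F,\ \ \sup_{(\mat{x},\mat{y})}(1+\delta y_1^2)\big(2\|\mat{Z}^\T\mat{x}\|_2^2+\|\mat{Z}^\T\mat{y}\|_2^2\big)\Big\},
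\]
where $(\mat{x},\mat{y})$ runs over frames of finitely supported real vectors.
This is a norm on $\TT_1$: it is finite, and it is the supremum of a multiple of the Schatten $4$-norm and a family of seminorms.

We first record an estimate.
Let $\mat{Z}\mat{Z}^\T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_1-\lambda_2\ge\frac12$ and $\lambda_2-\lambda_3\ge\frac12$.
Let $\mat{u}$ be a unit eigenvector for $\lambda_2$, and put $\tau=2\lambda_1+\lambda_2$.
For a frame $(\mat{x},\mat{y})$ write $\theta=(1-\langle\mat{y},\mat{u}\rangle^2)^{1/2}$.
Expanding in an eigenbasis gives
\begin{align*}
\|\mat{Z}^\T\mat{x}\|_2^2&\le\lambda_1-\tfrac12\langle\mat{x},\mat{u}\rangle^2,\\
\|\mat{Z}^\T\mat{x}\|_2^2+\|\mat{Z}^\T\mat{y}\|_2^2&\le\lambda_1+\lambda_2-\tfrac12\big(1-\langle\mat{x},\mat{u}\rangle^2-\langle\mat{y},\mat{u}\rangle^2\big).
\end{align*}
Adding these, and using $\|\mat{y}\mat{y}^\T-\mat{u}\mat{u}^\T\|_2=\theta$, we obtain
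\begin{equation}\label{eq:gap}
2\|\mat{Z}^\T\mat{x}\|_2^2+\|\mat{Z}^\T\mat{y}\|_2^2\le\tau-\theta^2/2,\qquad|y_1^2-u_1^2|\le\theta .
\end{equation}

The matrices $\mat{Z}_1=\diag(1,\sqrt2,0)$ and $\mat{Z}_2=\diag(0,\sqrt2,1)$ have the same singular values.
The frame $(\e_2,\e_1)$ gives $N(\mat{Z}_1)^2\ge5(1+\delta)$.
For $\mat{Z}_2$ we have $\mat{u}=\e_3$ and $y_1^2\le\theta^2$, and $(1+\delta\theta^2)(5-\theta^2/2)\le5$, so $N(\mat{Z}_2)^2=5$.
Hence $\Delta^2\ge1+\delta$.

We next show that $C^2\le1+6\delta^2$.
Let $\rank(\mat{Y})\le r$, $\mat{T}=\mat{X}-[\mat{X}]_r$ and $\mat{E}=\mat{X}-\mat{Y}$.
If the first term attains the maximum in $N(\mat{T})^2$, then $N(\mat{T})\le N(\mat{E})$ by \eqref{eq:weyl}.
Otherwise, scale so that $\|\mat{T}\mat{T}^\T\|_F=\sqrt5$, and use the notation above for $\mat{Z}=\mat{T}$.
The Cauchy-Schwarz inequality gives $\tau\le5$, and $5<N(\mat{T})^2\le(1+\delta)\tau$.
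Therefore
\[
(\lambda_1-2)^2+(\lambda_2-1)^2+\sum_{j\ge3}\lambda_j^2=10-2\tau\le10\delta\le\tfrac1{16},
\]
and both eigenvalue gaps are at least $\frac12$.
With $w=1+\delta u_1^2$, the estimate \eqref{eq:gap} gives
\[
N(\mat{T})^2\le\max_{0\le\theta\le1}(w+\delta\theta)(\tau-\theta^2/2)\le w\tau+\max_{\theta}\big(5\delta\theta-\theta^2/2\big)=w\tau+\tfrac{25}2\delta^2 .
\]
Consider the span of the first $r+2$ left singular vectors of $\mat{X}$, the last of which is $\pm\mat{u}$.
It meets $\ker\mat{Y}^\T$ in a subspace of dimension at least two.
Choose there a frame $(\mat{x},\mat{y})$ with $\mat{x}\perp\mat{u}$.
On this subspace $\mat{E}^\T=\mat{X}^\T$, and the first $r+1$ squared singular values of $\mat{X}$ are at least $\lambda_1$.
So $\|\mat{E}^\T\mat{x}\|_2^2\ge\lambda_1$ and $\|\mat{E}^\T\mat{y}\|_2^2\ge\lambda_2+\theta^2/2$.
It follows that
\[
N(\mat{E})^2\ge(1+\delta y_1^2)(\tau+\theta^2/2)\ge(w-\delta\theta)\tau+\theta^2/2\ge w\tau-\tfrac{25}2\delta^2 .
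\]
The last quantity exceeds $4.9$, so $N(\mat{T})^2/N(\mat{E})^2\le1+6\delta^2$.

Thus $\log C\le3\delta^2$, whereas $\log\Delta\ge\frac12\log(1+\delta)\ge0.49\,\delta\ge\frac14\sqrt{\log C}$.
Since $\Delta>1$, the first part of the theorem gives $C>1$, and $C\to1$ as $\delta\to0$.
\qed

\end{document}
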